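\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\eps{\varepsilon}
\def\cN{\mathcal{N}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cO{\mathcal{O}}
\def\cX{\mathcal{X}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Generic well-posedness of the nearest point problem under renorming of non-separable Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a closed convex set in a weakly compactly generated (more generally, Va\v{s}\'ak) space of any density, a generic equivalent norm makes the nearest point problem generically well-posed.

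For arbitrary closed sets, the existence of even one such norm fails in every non-reflexive space of density at least continuum, and in $c_0(\omega_1)$ it is independent of ZFC. Under the Continuum Hypothesis it fails for a convex set in $\ell_1(\omega_1)$.
\end{abstract}

\section{Introduction}

Topalova and Zlateva \cite[Theorem~1.6]{TZ} proved that, given a closed convex bounded subset of a separable Banach space, an arbitrarily small change of the norm makes the nearest point problem well-posed on a dense $G_\delta$ set containing a prescribed countable dense set. At a single point their perturbation works in any Banach space. Separability serves only to put the points together by Baire Theorem. We ask whether it is really needed. The answer turns out to depend both on the convexity of the set and on the space.

Let $(E,\|\cdot\|)$ be a real Banach space with closed unit ball $B_E$ and density character $\dens E$. As in \cite{TZ}, $\cN$ is the space of the continuous seminorms on $E$ with the complete metric $\rho(\nu,\mu):=\sup_{B_E}|\nu-\mu|$, and $\cN_0$ is its open subset of equivalent norms. For a nonempty closed set $M\subset E$, $\nu\in\cN_0$, $p\in E$ and $\delta>0$ put $d_\nu(p):=\inf_{x\in M}\nu(p-x)$ and
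$$
K_\nu(p,\delta):=\{x\in E:\ \nu(p-x)\le d_\nu(p)+\delta\},\qquad
\Omega_\nu(p,\delta):=M\cap K_\nu(p,\delta).
$$
The problem $\min_{x\in M}\nu(p-x)$ is \emph{well-posed} if all its minimizing sequences converge, or equivalently, if $\diam\Omega_\nu(p,\delta)\to0$ as $\delta\to0$. Let $V(\nu)$ be the set of all such $p$. It is a $G_\delta$ set on which the metric projection is single valued and continuous, see Lemma~\ref{lem:stab}.

\begin{dfn}
A norm $\nu\in\cN_0$ is a \emph{Ste\v{c}kin norm} for $M$ if $V(\nu)$ is dense in $E$.
\end{dfn}

We work with Va\v{s}\'ak (that is, weakly countably determined) spaces \cite{Vasak}. They include all subspaces of weakly compactly generated (WCG) spaces, such as $c_0(\Gamma)$, or $L_1$ of a finite measure. Our main result is the following.

\begin{thm}\label{thm:main}
Let $E$ be a Va\v{s}\'ak space, let $M\subset E$ be nonempty, closed and convex, and let $W\subset E$ be $\sigma$-compact.

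Then for all $\nu$ in a dense $G_\delta$ subset of $\cN_0$, the set $V(\nu)$ is a dense $G_\delta$ subset of $E$ which contains $W$.
\end{thm}

Without convexity the size of the space matters. Let $\mathfrak c$ be the continuum, and let $\mathfrak d$ be the least number of compact sets that cover $\N^\N$. One has $\aleph_1\le\mathfrak d\le\mathfrak c$, and $\mathfrak d=\mathfrak c$ under Martin's Axiom (MA) or the Continuum Hypothesis (CH), see \cite{Blass}.

\begin{thm}\label{thm:closed}
\emph{(i)} If $E$ is WCG and $\dens E<\mathfrak d$, then for each nonempty closed set $M\subset E$ the Ste\v{c}kin norms are dense in $\cN_0$.

\emph{(ii)} If $E$ is any non-reflexive space with $\dens E\ge\mathfrak c$, then some nonempty closed bounded set $M\subset E$ has no Ste\v{c}kin norm.
\end{thm}

A reflexive space has an equivalent locally uniformly rotund (LUR) norm, and such a norm is Ste\v{c}kin for all closed sets, see \cite{Lau,BF} or Lemma~\ref{lem:lau}. Hence we get the following.

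\begin{cor}
Assume $\mathfrak d=\mathfrak c$ and let $E$ be WCG. Each nonempty closed subset of $E$ has a Ste\v{c}kin norm if and only if $E$ is reflexive or $\dens E<\mathfrak c$.

In particular, $c_0(\omega_1)$ has this property under $\mathrm{MA}+\neg\mathrm{CH}$, and fails it under $\mathrm{CH}$.
\end{cor}

The assumption on the space in Theorem~\ref{thm:main} cannot be dropped in ZFC either, even for spaces with an LUR norm and the Radon--Nikod\'ym property.

\begin{thm}\label{thm:CH}
Assume $\mathrm{CH}$. Then $\ell_1(\omega_1)$ has a closed subspace whose unit ball, as a subset of $\ell_1(\omega_1)$, has no Ste\v{c}kin norm.
\end{thm}

The theory started by Ste\v{c}kin \cite{St} deals with one norm and all closed sets. By the theorems of Lau \cite{Lau} and Konjagin \cite{Kon}, nearest points exist generically for all closed sets exactly when the space is reflexive and the norm has the Kadec--Klee property, see the survey \cite{BG}. Konjagin's set depends on the norm, while in Theorem~\ref{thm:closed}(ii) one set serves for all norms. The approximation of a given norm by Ste\v{c}kin norms for a given closed set is due to Georgiev \cite[Theorem~4.11]{Geo}. We quote this from \cite{TZ}, where the context is that of separable spaces; by Theorem~\ref{thm:closed}(ii) it cannot hold in all Banach spaces. We are not aware of an earlier result that gives even one Ste\v{c}kin norm for each closed convex subset of $c_0(\omega_1)$. We do not know whether CH can be removed from Theorem~\ref{thm:CH}, nor what happens to Theorem~\ref{thm:closed} when $\mathfrak d\le\dens E<\mathfrak c$.

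The difficulty in Theorem~\ref{thm:main} is that countably many perturbations must reach uncountably many disjoint balls. In Section~\ref{sec:pert} we treat any number of points by one perturbation, provided that the subgradients of the distance at these points are well separated. In Section~\ref{sec:active} we show that if some ball is missed, then so is a point which can be recovered, up to countably many choices, from a finite part of the support of its subgradient. Section~\ref{sec:main} joins the two facts in a Banach--Mazur game. Sections~\ref{sec:closed} and~\ref{sec:CH} contain the proofs of Theorems~\ref{thm:closed} and~\ref{thm:CH}.

\section{Perturbation method}\label{sec:pert}

Here $E$ is an arbitrary Banach space. Call two norms \emph{$\tau$-close} if each is at most $1+\tau$ times the other. The sets of norms $\tau$-close to $\nu$, $\tau>0$, form a base of neighbourhoods of $\nu$ in $\cN_0$.

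\begin{lem}\label{lem:stab}
Let $M$ be nonempty and closed, and let $\tau\in(0,1]$. If $\mu$ and $\nu$ are $\tau$-close and $\nu(p-q)\le\tau$, then
$$
K_\mu(q,\tau)\subset K_\nu\bigl(p,\tau(3d_\nu(p)+7)\bigr).
$$
\end{lem}
\begin{proof}
We have $d_\mu(q)\le(1+\tau)(d_\nu(p)+\tau)$. So, for $x\in K_\mu(q,\tau)$,
\[
\nu(p-x)\le\tau+(1+\tau)\bigl((1+\tau)(d_\nu(p)+\tau)+\tau\bigr)\le d_\nu(p)+\tau(3d_\nu(p)+7).\qedhere
\]
\end{proof}

Until the end of Section~\ref{sec:main}, $M$ is nonempty, closed and convex, so $d_\nu$ is convex and Lipschitz. For $f\in E^*$ let $H_f:=\{x\in E:\ f(x)\le\sup_Mf\}$. We call $f$ an \emph{$\eta$-certificate} for $(\nu,p)$ if
$$
\diam\bigl(H_f\cap K_\nu(p,\delta)\bigr)<\eta\quad\text{for some }\delta>0.
$$
By Lemma~\ref{lem:stab}, the same $f$ is then an $\eta$-certificate for all pairs near $(\nu,p)$. Hence the set $G_\eta(\nu)$ of all $p$ such that $(\nu,p)$ has an $\eta$-certificate is open. It contains $M$ (take $f=0$). Since $M\subset H_f$,
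\begin{equation}\label{eq:GV}
\bigcap_{n\in\N}G_{1/n}(\nu)\subset V(\nu).
\end{equation}

The next perturbation adds many vertices to the unit ball, in the manner of Schachermayer's renormings with property $\alpha$, see \cite{Sch} and also \cite{JM}.

\begin{prop}\label{pro:spikes}
Let $\cU\subset\cN_0$ be open, $\nu\in\cU$ and $\eta,\theta>0$. For $i$ in a set $I$, let $p_i\in E\setminus M$, $f_i\in\partial d_\nu(p_i)$ and $w_i\in E$. Assume that $\sup_id_\nu(p_i)<\infty$, $\sup_i\|w_i\|<\infty$ and
\begin{equation}\label{eq:sep}
f_i(w_i)\ge\theta,\qquad f_i(w_i)\ge\theta+|f_i(w_j)|,\quad\forall i\in I,\ \forall j\ne i.
\end{equation}
Then there are a nonempty open set $\cV\subset\cU$ and points $p_i'$ such that $\|p_i'-p_i\|<\theta$ and $p_i'\in G_\eta(\mu)$ for all $i\in I$ and all $\mu\in\cV$.
\end{prop}
\begin{proof}
We may assume $I\neq\varnothing$. Let $B$ be the unit ball of $\nu$ and $t_i:=d_\nu(p_i)>0$. The subgradient inequality gives $|f_i|\le\nu$ and $f_i(p_i-x)\ge t_i$ for $x\in M$. Thus
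\begin{equation}\label{eq:half}
f_i(p_i-x)\ge t_i,\quad\forall x\in H_{f_i}.
\end{equation}
Fix $\eps>0$ so small that $\eps\nu(w_i)\le1$ and $2\eps t_i\|w_i\|<\theta$ for all $i$, and $\cU$ contains each norm whose unit ball lies between $B$ and $(1+\eps\sup_i\nu(w_i))B$.

Let $\tau\in(0,1)$, to be chosen at the end. Put $s_i:=(1+\tau)t_i$ and take $m_i\in M$ with $u_i:=(p_i-m_i)/s_i\in B$. Define
$$
v_i:=u_i+\eps w_i,\qquad p_i':=m_i+s_iv_i=p_i+\eps s_iw_i,\qquad a_i:=1+\eps f_i(w_i).
$$
Then $\|p_i'-p_i\|<\theta$ and $1+\eps\theta\le a_i\le2$. The closed convex hull $B'$ of $B\cup\{\pm v_j:j\in I\}$ lies in $2B$ and is the unit ball of a norm $\nu'\in\cU$.

We have $f_i(v_i)\le a_i$. By \eqref{eq:sep}, $f_i\le a_i-\eps\theta$ on $B$, at $-v_i$, and at $\pm v_j$ for $j\ne i$. If $y$ is a convex combination of these points and $z=(1-\lambda)v_i+\lambda y$ with $\lambda\in[0,1]$, then $a_i-f_i(z)\ge\lambda\eps\theta$ and $\nu(z-v_i)\le4\lambda$. Passing to the closure,
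\begin{equation}\label{eq:vertex}
\nu(z-v_i)\le\frac4{\eps\theta}\bigl(a_i-f_i(z)\bigr),\quad\forall z\in B'.
\end{equation}

Let $\cV\subset\cU$ be an open neighbourhood of $\nu'$ consisting of norms $\tau$-close to $\nu'$. Take $\mu\in\cV$ and $x\in H_{f_i}\cap K_\mu(p_i',\tau s_i)$. Since $d_\mu(p_i')\le\mu(s_iv_i)\le(1+\tau)s_i$,
$$
\nu'(p_i'-x)\le(1+\tau)(1+2\tau)s_i\le(1+5\tau)s_i.
$$
So, $z:=(p_i'-x)/((1+5\tau)s_i)\in B'$. By \eqref{eq:half},
$$
f_i(p_i'-x)\ge t_i+\eps s_if_i(w_i)\ge s_i(a_i-\tau),
$$
whence $f_i(z)\ge a_i-11\tau$. Now \eqref{eq:vertex} shows that the $\nu$-diameter of $H_{f_i}\cap K_\mu(p_i',\tau s_i)$ is at most $88\tau(1+5\tau)s_i/(\eps\theta)$. This tends to $0$ with $\tau$ uniformly in $i$, so any sufficiently small $\tau$ will do.
\end{proof}

For the set $W$ we use the perturbation of \cite[Lemma~5.2]{TZ}, with a finite dimensional subspace in place of a line.

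\begin{prop}\label{pro:compact}
Let $W\subset E$ be compact. There is a dense $G_\delta$ subset of $\cN_0$ such that $W\subset V(\nu)$ for each strictly convex $\nu$ in it.
\end{prop}
\begin{proof}
Let $\cO_\eta$ consist of those $\nu\in\cN_0$ for which $\bigcup_{p\in W}\Omega_\nu(p,\delta)$ has a finite $\eta$-net for some $\delta>0$. It is open by Lemma~\ref{lem:stab}.

To see that it is dense, fix $\nu\in\cN_0$ and $\eps\in(0,1)$, and put $\delta:=\eps\eta/4$. By compactness there is a finite dimensional subspace $Y$ such that for each $p\in W$ some $x_p\in\Omega_\nu(p,\delta)$ satisfies $\dist(p-x_p,Y)\le\delta$. For $\mu:=\nu+\eps\dist(\cdot,Y)$ we have $\rho(\mu,\nu)\le\eps$, and $d_\mu\le d_\nu+2\delta$ on $W$. Hence $\eps\dist(p-x,Y)\le3\delta$ for $p\in W$ and $x\in\Omega_\mu(p,\delta)$. These $x$ form a bounded set within distance $3\eta/4$ of $W+Y$, so $\mu\in\cO_\eta$.

If $\nu\in\bigcap_n\cO_{1/n}$ and $p\in W$, then each minimizing sequence is relatively compact. Its cluster points are nearest points, and for a strictly convex $\nu$ there is only one of these.
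\end{proof}

\section{Active directions}\label{sec:active}

In this section and the next, $E$ is a Va\v{s}\'ak space. By \cite{FGMZ}, there are a linearly dense set $\Gamma\subset B_E$ and sets $\Gamma_m\subset\Gamma$, $m\in\N$, such that
\begin{equation}\label{eq:vasak}
\begin{array}{l}
\forall f\in E^*,\ \forall\eps>0,\ \forall\text{ finite }A\subset\Gamma,\ \exists m\in\N\colon\\[2pt]
A\subset\Gamma_m\ \text{ and }\ \{\gamma\in\Gamma_m:\ |f(\gamma)|>\eps\}\text{ is finite}.
\end{array}
\end{equation}
(The characterization in \cite{FGMZ} has singletons $A$. To get \eqref{eq:vasak}, add to the family its finite unions.) In particular, $\supp f:=\{\gamma\in\Gamma:f(\gamma)\ne0\}$ is countable for each $f\in E^*$. For $S\subset\Gamma$ let $D_S$ be the rational linear span of $S$, and let $E_S$ be its closure. We fix $\eta>0$.

\begin{prop}\label{pro:code}
To each finite sequence $(\cU_j,\nu_j)_{j\le k}$, where $\cU_j\subset\cN_0$ is open and $\nu_j\in\cU_j$, and each finite $A\subset\Gamma$, one can assign a nonempty countable set $Q_k(A)\subset E$, increasing with $A$, so that the following holds.

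Let $(\cU_j,\nu_j)_{j\in\N}$ be an infinite sequence of this kind with $\diam\cU_j\to0$, and let $\nu\in\bigcap_j\cU_j$. If
$$
O:=E\setminus\overline{G_\eta(\nu)}
$$
is nonempty, then there are $k\in\N$, a finite $A\subset\Gamma$ and $q\in O\cap Q_k(A)$ such that $A\subset\supp f$ for all $f\in\partial d_\nu(q)$.
\end{prop}

We first construct the sets $Q_k(A)$. Given $(\cU_k,\nu_k)$, choose for each finite $A\subset\Gamma$ a countable set $\sigma_k(A)\subset\Gamma$ such that, for all $x\in D_A$ and all rational $r>0$:
\begin{itemize}
\item[(a)] each of the functions $\|\cdot\|$ and $d_{\nu_k}$ has a subgradient at $x$ with support in $\sigma_k(A)$;
\item[(b)] if there is a pair $(y,f)\in D_\Gamma\times E^*$ such that $\|y-x\|<r$ and $f$ is an $\eta$-certificate for $(\mu,y)$ for all $\mu\in\cU_k$, then there is such a pair with $y\in D_{\sigma_k(A)}$ and $\supp f\subset\sigma_k(A)$.
\end{itemize}
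For $X\subset\Gamma$ let $c_k(X)$ be the least set $S\supset X$ which contains $\sigma_j(A)$ for all $j\le k$ and all finite $A\subset S$. It is the union of the countable sets $c_k(F)$ over the finite $F\subset X$.

The next device goes back to Davies \cite{Dav}. Fix on each uncountable $X\subset\Gamma$ a well-ordering whose type is the cardinal $|X|$. For such $X$ and $\gamma\in c_j(X)$, let $X[\gamma,j]$ be the shortest initial segment $J$ of $X$ with $\gamma\in c_j(J)$. Let $\cX_k(A)$ be the least family which contains $\varnothing$ and $\Gamma$ and is closed under the operations $X\mapsto X[\gamma,j]$ for $\gamma\in A$ and $j\le k$, whenever these are defined. This family is countable. Put
$$
Q_k(A):=\bigcup\{D_{c_k(X)}:\ X\in\cX_k(A),\ X\text{ is at most countable}\}.
$$
This set is countable, increases with $k$ and $A$, and depends only on the first $k$ terms of the sequence.

Now fix an infinite sequence and $\nu$ as in the proposition, and write $d:=d_\nu$. Call $S\subset\Gamma$ \emph{saturated} if $\sigma_k(A)\subset S$ for all $k$ and all finite $A\subset S$. For each $X\subset\Gamma$ the set $c(X):=\bigcup_kc_k(X)$ is saturated. Part (i) below is the usual construction of projections, cf.\ \cite{OV}.

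\begin{lem}\label{lem:proj}
Let $S$ be saturated.

\emph{(i)} There is a bounded linear projection $P_S$ of $E$ onto $E_S$ with kernel $E_{\Gamma\setminus S}$, and $d\circ P_S\le d$.

\emph{(ii)} If $q\in E_S\setminus O$, then there are points $y\in E_S$ arbitrarily close to $q$ such that $(\nu,y)$ has an $\eta$-certificate with support in $S$.
\end{lem}
\begin{proof}
(i) By (a), $\|x+y\|\ge\|x\|$ and $d_{\nu_k}(x+y)\ge d_{\nu_k}(x)$ for all $y\in E_{\Gamma\setminus S}$ and $x\in D_S$, hence also for $x\in E_S$. The first inequality shows that the dense subspace $E_S+E_{\Gamma\setminus S}$ is a closed direct sum. In the second let $k\to\infty$ and use $\nu_k\to\nu$.

(ii) Take a rational $r>0$ and $x\in D_S$ with $\|x-q\|<r$. As $q$ lies in the closure of the open set $G_\eta(\nu)$, there is $y\in D_\Gamma\cap G_\eta(\nu)$ with $\|y-x\|<r$. An $\eta$-certificate for $(\nu,y)$ serves all norms near $\nu$, so all norms in $\cU_k$ for large $k$. Now apply (b) and recall that $\nu\in\cU_k$.
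\end{proof}

Call $\gamma\in\Gamma$ \emph{active} at $p$ if $d(p+s\gamma)<d(p)$ for some $s\in\R$. Then $f(\gamma)\ne0$ for all $f\in\partial d(p)$. For a finite $A\subset\Gamma$, let $O_A$ be the open set of the points of $O$ at which all $\gamma\in A$ are active.

\begin{lem}\label{lem:descent}
Let $S\subset T$ be saturated. If $O_A$ meets $E_T$ but not $E_S$, then $O_{A\cup\{\gamma\}}$ meets $E_T$ for some $\gamma\in T\setminus S$.
\end{lem}
\begin{proof}
Suppose not. Take $p\in O_A\cap E_T$ and an open ball $U\subset O_A$ centered at $p$. Then no $\gamma\in T\setminus S$ is active at a point of $U\cap E_T$. So, $d$ is constant on each segment in $U\cap E_T$ parallel to such $\gamma$. Hence, if $p'\in U\cap E_T$ and $f\in\partial d(p')$, then $f$ vanishes on $E_{T\setminus S}$. This space contains $p'-P_Sp'$, so $d(P_Sp')\ge d(p')$. Together with Lemma~\ref{lem:proj}(i), this gives
\begin{equation}\label{eq:flat}
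d(P_Sp')=d(p'),\quad\forall p'\in U\cap E_T.
\end{equation}
We will show that $q:=P_Sp\in O_A$, which contradicts $O_A\cap E_S=\varnothing$.

If $q\notin O$, Lemma~\ref{lem:proj}(ii) gives $y\in E_S$ with $p':=y+(p-q)\in U\cap E_T$, and an $\eta$-certificate $f$ for $(\nu,y)$ with support in $S$. Then $f(p-q)=0$, and $d(p')=d(y)$ by \eqref{eq:flat}. Therefore, $H_f\cap K_\nu(p',\delta)$ is a translate of $H_f\cap K_\nu(y,\delta)$ for each $\delta$. So, $p'\in G_\eta(\nu)$, while $p'\in U\subset O$. This proves that $q\in O$.

If $\gamma\in\Gamma\setminus T$, then $d(p+s\gamma)\ge d(P_T(p+s\gamma))=d(p)$, so $\gamma$ is not active at $p$. Neither are the elements of $T\setminus S$, hence $A\subset S$. For $\gamma\in A$ and a suitable $s$,
$$
d(q+s\gamma)=d(P_S(p+s\gamma))\le d(p+s\gamma)<d(p)=d(q).
$$
Thus $q\in O_A$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Proposition~\ref{pro:code}}}]
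Consider the pairs $(A,X)$, where $A\subset\Gamma$ is finite, $X\in\bigcup_k\cX_k(A)$ and $O_A\cap E_{c(X)}\ne\varnothing$. One such pair is $(\varnothing,\Gamma)$. Choose a pair with the least possible $|X|$.

Suppose that $X$ is uncountable. Let $J$ be its shortest initial segment such that $O_A$ meets $E_{c(J)}$. Being open, $O_A$ meets $D_{c(F)}$ for some finite $F\subset J$. Here $F\ne\varnothing$, for otherwise $(A,\varnothing)$ would be one of our pairs. So, $\max F$ is the last element of $J$, and $|J|<|X|$. Let $I:=J\setminus\{\max F\}$.

By Lemma~\ref{lem:descent}, there is $\gamma\in c(J)\setminus c(I)$ such that $O_{A\cup\{\gamma\}}$ meets $E_{c(J)}$. Take $j$ with $\gamma\in c_j(J)$. Since $\gamma\notin c_j(I)$, we have $J=X[\gamma,j]$. So, $(A\cup\{\gamma\},J)$ is one of our pairs, contrary to the minimality of $|X|$.

Hence $X$ is at most countable. The open set $O_A$ meets $D_{c(X)}=\bigcup_kD_{c_k(X)}$, so it meets $Q_k(A)$ for large $k$. Any $q\in O_A\cap Q_k(A)$ is as required.
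\end{proof}

\section{Proof of the main result}\label{sec:main}

We use two known facts. First, a Va\v{s}\'ak space has an equivalent LUR norm \cite{Vasak}, and then such norms are residual in $\cN_0$, see \cite{FZZ}. Second, in the Banach--Mazur game two players alternately choose nonempty open sets $\cU_1\supset\cV_1\supset\cU_2\supset\cV_2\supset\cdots$. If the second player has a strategy which forces $\bigcap_k\cV_k$ to lie in a given set, then this set is residual \cite[Theorem~8.33]{Kec}.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:main}}}]
By Proposition~\ref{pro:compact} and the first fact, $W\subset V(\nu)$ for a residual set of norms. In view of \eqref{eq:GV}, it remains to show that for a fixed $\eta>0$ the set of all $\nu$ with dense $G_\eta(\nu)$ is residual. We describe a strategy of the second player in $\cN_0$.

Assign in advance to each round $k$ a \emph{task} $(j,i,m,n,N)\in\N^5$ with $j\le k$, so that each element of $\N^5$ is assigned to infinitely many rounds. When $\cU_k$ is played, pick $\nu_k\in\cU_k$ and enumerate the sets from Proposition~\ref{pro:code} as
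$$
Q_k(A)=\{q(k,A,l):\ l\in\N\}.
$$
Let $(j,i,m,n,N)$ be the current task. Call an $n$-element set $A\subset\Gamma_m$ \emph{admissible} if there are $p_A\in E\setminus M$ and $f_A\in\partial d_{\nu_k}(p_A)$ such that
\begin{equation}\label{eq:adm}
\begin{array}{c}
\|p_A-q(j,A,i)\|<1/N,\qquad d_{\nu_k}(p_A)<N,\\[6pt]
\displaystyle\min_{\gamma\in A}|f_A(\gamma)|>\frac1N+\sup_{\gamma\in\Gamma_m\setminus A}|f_A(\gamma)|,
\end{array}
\end{equation}
where $\sup\varnothing=0$. Fix such $p_A$ and $f_A$ for each admissible $A$, and put
$$
w_A:=\sum_{\gamma\in A}\operatorname{sign}(f_A(\gamma))\,\gamma.
$$
Then $\|w_A\|\le n$ and $f_A(w_A)=\sum_{\gamma\in A}|f_A(\gamma)|\ge1/N$. If $A'\ne A$ is also admissible, then $|A'\setminus A|=|A\setminus A'|\ge1$, so
$$
|f_A(w_{A'})|\le\sum_{\gamma\in A'}|f_A(\gamma)|\le f_A(w_A)-1/N.
$$
Proposition~\ref{pro:spikes} with $\theta=1/N$ gives a nonempty open set $\cV_k\subset\cU_k$ such that
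\begin{equation}\label{eq:done}
\dist\bigl(q(j,A,i),G_\eta(\mu)\bigr)<2/N,\quad\forall\mu\in\cV_k,\ \forall\text{ admissible }A.
\end{equation}
Shrink $\cV_k$ so that $\diam\cV_k<1/k$, and play it.

Let $\nu\in\bigcap_k\cV_k$, and suppose that $O=E\setminus\overline{G_\eta(\nu)}$ is nonempty. By Proposition~\ref{pro:code} there are $j\in\N$, a finite $A_0\subset\Gamma$, $q\in O\cap Q_j(A_0)$ and $f\in\partial d_\nu(q)$ with $A_0\subset\supp f$. Since $M\subset G_\eta(\nu)$, we have $q\notin M$, so $f\ne0$. Enlarging $A_0$ within $\supp f$, we may assume that it is nonempty.

Let $a:=\min_{\gamma\in A_0}|f(\gamma)|>0$, and let $m$ be given by \eqref{eq:vasak} for $f$, $a/2$ and $A_0$. Then
$$
A:=\{\gamma\in\Gamma_m:\ |f(\gamma)|\ge a\}
$$
is finite and contains $A_0$, and $b:=\sup_{\gamma\in\Gamma_m\setminus A}|f(\gamma)|<a$. Since $Q_j(A_0)\subset Q_j(A)$, we have $q=q(j,A,i)$ for some $i$. Choose $N$ such that
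$$
N>d_\nu(q),\qquad 1/N<a-b,\qquad 2/N<\dist(q,G_\eta(\nu)).
$$

The norms $\nu_k$ and $\nu$ are $\tau_k$-close for some positive $\tau_k\to0$. So, for all $x\in E$,
$$
d_{\nu_k}(x)\ge\frac{d_\nu(q)+f(x-q)}{1+\tau_k}\ge d_{\nu_k}(q)+\frac{f(x-q)}{1+\tau_k}-\eps_k,\qquad\eps_k:=2\tau_kd_\nu(q).
$$
By the Br\o ndsted--Rockafellar Theorem \cite{BR}, there are $p_k\in E$ and $f_k\in\partial d_{\nu_k}(p_k)$ within $\sqrt{\eps_k}$ of $q$ and of $f/(1+\tau_k)$, respectively. Thus $p_k\to q$ and $f_k\to f$ in norm. As $\Gamma\subset B_E$, for large $k$ the pair $(p_k,f_k)$ satisfies \eqref{eq:adm}, and $p_k\notin M$.

Hence $A$ is admissible in each sufficiently late round with the task $(j,i,m,|A|,N)$. Then \eqref{eq:done} for $\mu=\nu$ contradicts the choice of $N$.
\end{proof}

\section{On non-convex sets}\label{sec:closed}

Let $E$ be WCG and let $M\subset E$ be nonempty and closed. By \cite{DFJP}, there are a reflexive space $R$ and a bounded operator $\Lambda:R\to E$ with dense range. The seminorms
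$$
\kappa_n(u):=\inf_{h\in R}\bigl(\|u-\Lambda h\|+\|h\|/n\bigr)
$$
are dominated by $\|\cdot\|$ and decrease pointwise to $0$. Call $(\nu,p)$ \emph{$\eta$-tight} if
$$
\sup\{\kappa_n(p-x):\ x\in\Omega_\nu(p,\delta)\}<\eta
$$
for some $n\in\N$ and $\delta>0$. By Lemma~\ref{lem:stab}, this inequality then holds on a neighbourhood of $p$, with the same $n$ and a common smaller $\delta$.

\begin{lem}\label{lem:tight}
Let $\cU\subset\cN_0$ be nonempty and open, and let $\eta>0$. There are nonempty open sets $\cV_n\subset\cU$, $n\in\N$, such that for each $p\in E$ and all sufficiently large $n$ (depending on $p$), the pair $(\mu,p)$ is $\eta$-tight for all $\mu\in\cV_n$.
\end{lem}
\begin{proof}
Take $\nu\in\cU$ and $\eps>0$ such that $\nu_n:=\nu+\eps\kappa_n\in\cU$ for all $n$. Put $\delta:=\eps\eta/3$. By Lemma~\ref{lem:stab}, there are $\tau_n>0$ and open neighbourhoods $\cV_n\subset\cU$ of $\nu_n$ such that $\Omega_\mu(p,\tau_n)\subset\Omega_{\nu_n}(p,\delta)$ whenever $\mu\in\cV_n$ and $d_{\nu_n}(p)\le n$.

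For a fixed $p$ we have $d_{\nu_n}(p)\to d_\nu(p)$. So, $d_{\nu_n}(p)\le\min\{n,d_\nu(p)+\delta\}$ for large $n$. Then $\kappa_n(p-x)\le2\delta/\eps<\eta$ for all $x\in\Omega_{\nu_n}(p,\delta)$.
\end{proof}

The following lemma adapts the proof of Lau's theorem given by Borwein and Fitzpatrick \cite{BF}. If $E$ is reflexive, we can take for $\Lambda$ the identity, and then all pairs are $\eta$-tight.

\begin{lem}\label{lem:lau}
Let $\nu\in\cN_0$ be LUR. If for each $\eta>0$ the open set $T_\eta:=\{p:(\nu,p)\text{ is }\eta\text{-tight}\}$ is dense, then $\nu$ is a Ste\v{c}kin norm for $M$.
\end{lem}
\begin{proof}
Scaling $\nu$, we may assume $\nu\le\|\cdot\|$. Write $d:=d_\nu$. Let $L_\eta$ be the set of all $p$ for which there are $\delta>0$ and $f\in E^*$ with $f\le\nu$ and
$$
\inf\{f(p-x):\ x\in\Omega_\nu(p,\delta)\}>d(p)-5\eta.
$$
It is open by Lemma~\ref{lem:stab}. We show that it meets each nonempty open set $U$.

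Shrinking $U$, we find $n$ and $\delta_0>0$ such that $\kappa_n(p-x)<\eta$ for all $p\in U$ and $x\in\Omega_\nu(p,\delta_0)$. A Lipschitz function on a reflexive space is Fr\'echet subdifferentiable on a dense set \cite{BP}. So, $d\circ\Lambda$ has a Fr\'echet subgradient $g$ at some $r\in R$ with $p:=\Lambda r\in U$. Since $g\le\nu\circ\Lambda$, we have $g=f\circ\Lambda$ for some $f\in E^*$ with $f\le\nu$. Choose $s\in(0,1)$ such that
$$
d(p+s\Lambda h)\ge d(p)+sf(\Lambda h)-s\eta\quad\text{whenever }\|h\|\le n\eta.
$$
Let $x\in\Omega_\nu(p,\min\{\delta_0,s\eta\})$, and write $x-p=\Lambda h+z$ with $\|h\|\le n\eta$ and $\|z\|\le\eta$. Then
$$
d(p+s\Lambda h)\le\nu\bigl((1-s)(x-p)+sz\bigr)\le(1-s)d(p)+2s\eta.
$$
Hence $f(\Lambda h)\le3\eta-d(p)$ and $f(p-x)\ge d(p)-4\eta$. Thus $p\in L_\eta$.

Now let $p$ lie in the dense set $\bigcap_k(T_{1/k}\cap L_{1/k})$, and let $(x_j)$ be a minimizing sequence for $p$. By tightness, for each $k$ the sequence lies within $1/k$ of a weakly compact set. By Grothendieck's criterion it is relatively weakly compact, so a subsequence converges weakly to some $x$. Since $p\in\bigcap_kL_{1/k}$, we get $\nu(p-x)=d(p)$. An LUR norm has the Kadec--Klee property, so the subsequence converges in norm, and $x\in M$ is a nearest point. If $y$ is any nearest point, the same functionals give $\nu(p-(x+y)/2)\ge d(p)$, so $y=x$ by strict convexity. Thus each minimizing sequence has a subsequence converging to the same point $x$, which means that $p\in V(\nu)$.
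\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:closed}}}]
(i) Let $\cO_k$ be dense open subsets of $\cN_0$ whose intersection consists of LUR norms. Given a nonempty open set $\cU_\varnothing\subset\cN_0$, we define $\cU_s$ for all finite sequences $s$ of natural numbers. If $s$ has length $k-1$, apply Lemma~\ref{lem:tight} to $\cU_s$ and $\eta=1/k$. Let $\cU_{(s,n)}$ be a nonempty open set of diameter less than $1/k$ whose closure in $\cN$ lies in $\cV_n\cap\cO_k$. Let $n_p(s)$ be such that the conclusion of the lemma holds for $p$ and all $n\ge n_p(s)$.

For $\alpha\in\N^\N$ the sets $\cU_{(\alpha_1,\dots,\alpha_k)}$ shrink to an LUR norm $\nu_\alpha\in\cU_\varnothing$. For $p\in E$ the set
$$
Z_p:=\{\alpha\in\N^\N:\ \alpha_k<n_p(\alpha_1,\dots,\alpha_{k-1})\text{ for all large }k\}
$$
is a countable union of sets of branches of finitely branching trees, so it is $\sigma$-compact. If $\alpha\notin Z_p$, then $(\nu_\alpha,p)$ is $\eta$-tight for all $\eta>0$. Take a dense set $P\subset E$ with $|P|<\mathfrak d$. There is $\alpha\notin\bigcup_{p\in P}Z_p$, and $\nu_\alpha$ is a Ste\v{c}kin norm by Lemma~\ref{lem:lau}.

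(ii) Now $E$ is any non-reflexive space with $\dens E\ge\mathfrak c$. By \cite{James}, there are $x_k\in B_E$ and $f_n\in B_{E^*}$ with $f_n(x_k)=1/2$ for $n\le k$ and $f_n(x_k)=0$ for $n>k$. Let $\xi\in E^{**}$ and $f\in E^*$ be weak$^*$ cluster points of $(x_k)$ and $(f_n)$. Let $X\subset E^*$ be the closed span of the functionals $f_n-f$, so $|X|=\mathfrak c$. We have $\xi(f_n-f)=1/2$ for all $n$, while $0$ is a cluster point of $(f_n-f)(x)$ for each $x\in E$. Hence the set $E|_X$ of the restrictions to $X$ of the elements of $E$ is not dense in $X^*$.

By Riesz Lemma and transfinite induction, there are points $a_g\in B_E$, $g\in X$, at mutual distances at least $1/2$. The set
$$
M:=\bigcup_{g\in X}M_g,\qquad M_g:=a_g+\{x\in\ker g:\ \|x\|\le1/8\},
$$
is closed and bounded, because the closed sets $M_g$ are $1/4$ apart.

Let $\nu\in\cN_0$, and give $X$, $X^*$ and $E^{**}$ the norms induced by $\nu$. By the Bishop--Phelps Theorem there are $\zeta\in X^*\setminus E|_X$ and $g\in X$, both of norm one, with $\zeta(g)=1$. Extend $\zeta$ to a norm one element of $E^{**}$. The extension is not in $E$, and by Goldstine Theorem it lies in the weak$^*$ closure of each slice $\{u:\nu(u)\le1,\ g(u)>1-\delta\}$. So, the diameters of these slices do not tend to $0$. Hence there is a divergent sequence $(u_j)$ in $E$ with $g(u_j)=1$ and $\nu(u_j)\to1$.

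Let $p$ be such that $t:=g(p-a_g)>0$. Then $\nu(p-x)\ge g(p-x)=t$ for $x\in M_g$. If $p$ is close enough to $a_g$, then also $\nu(p-x)\ge t$ for $x\in M\setminus M_g$, and $p-tu_j\in M_g$ for all $j$. So, $(p-tu_j)$ is a divergent minimizing sequence. Thus $V(\nu)$ misses a nonempty open set.
\end{proof}

\section{On convex sets in $\ell_1(\omega_1)$}\label{sec:CH}

Under CH, Kunen constructed a Banach space $Z$ of density $\aleph_1$ which is hereditarily Lindel\"of in its weak topology, see \cite{Neg}. It was used as an obstacle to renorming in \cite{JM}. Here it enters as a quotient.

\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:CH}}}]
Let $\pi$ be a bounded linear map of $E:=\ell_1(\omega_1)$ onto $Z$. Put $Y:=\ker\pi$ and $M:=Y\cap B_E$. Fix $\nu\in\cN_0$, and let $|\cdot|$ be the corresponding quotient norm on $Z$. Let $\Sigma$ be the set of all $z\in Z$ with $|z|=1$ for which the minimization of $\nu$ on $\pi^{-1}(z)$ is well-posed. Denote the solution by $s(z)$, so $\nu(s(z))=1$.

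We claim that $s:\Sigma\to E$ is weak-to-weak continuous. Take $z\in\Sigma$, $f\in E^*$ and $a>f(s(z))$, and put $C:=\{u:\nu(u)\le1,\ f(u)\ge a\}$. Suppose that $\pi u_j\to z$ for some $u_j\in C$. There are $y_j\to0$ with $\pi(u_j+y_j)=z$. The sequence $(u_j+y_j)$ is minimizing, so $u_j\to s(z)$, which is impossible. Thus the complement of the closed convex set $\overline{\pi(C)}$ is a weak neighbourhood of $z$. For all $z'\in\Sigma$ in it we have $f(s(z'))<a$, and the claim follows.

Therefore, $s(\Sigma)$ is weakly hereditarily Lindel\"of. For $\eps>0$ and $x\in E$ let $A_\eps(x)$ be the finite set $\{\beta<\omega_1:|x(\beta)|>\eps\}$. On each of the sets $\{x\in s(\Sigma):|A_\eps(x)|=n\}$ the map $A_\eps$ is weakly locally constant, so it takes at most countably many values. Hence $s(\Sigma)$ is supported by countably many coordinates, and $\Sigma=\pi(s(\Sigma))$ lies in a separable closed subspace $Z_0\ne Z$.

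Finally, if $y\in Y$ and $\nu(p-y)\le\nu(p)+\delta$, then $\nu(y)\le2\nu(p)+\delta$. So, for $p$ in a neighbourhood $U$ of $0$, each minimizing sequence of $\nu(p-\cdot)$ on $Y$ is eventually in $M$. Consequently, if $p\in U\cap V(\nu)$, then either $\pi p=0$ or $\pi p/|\pi p|\in\Sigma$. Thus $U\cap V(\nu)$ lies in the proper closed subspace $\pi^{-1}(Z_0)$, and $V(\nu)$ is not dense.
\end{proof}

\end{document}
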